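# A One-Swap Proof of the Stability Bounds of Bousquet and Elisseeff

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Bousquet and Elisseeff that uniformly stable learning algorithms generalize. The theorem consists of a polynomial and an exponential tail bound, usually proved by a second moment expansion and by McDiarmid's inequality respectively. We derive both from one identity, obtained by swapping a training example with a test example. No martingale or concentration theorem is needed, and both bounds come out stronger than the original ones.

## 1 Introduction

A learning algorithm that depends little on each training example has an empirical error close to its risk. Bousquet and Elisseeff [1, Theorem 2] made this precise with two inequalities, which they proved separately. For the exponential one, they bound the mean of the gap between the two errors and then apply McDiarmid's inequality [8], whose usual proof combines a martingale decomposition with Hoeffding's lemma [7]. This is still the standard argument. For the polynomial one, they rely on a second moment calculation given in a technical report.

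Feldman and Vondrák [5] and Bousquet, Klochkov and Zhivotovskiy [3] later found short and sharper second moment calculations. These pass to a leave-one-out version of the gap, expand its square and estimate the correlation of each pair of terms. The exponential bound has also been improved [5, 6, 3], most recently by Nguyen-Cung and Nguyen [9], with arguments longer than the original one.

In this paper we show that the easiest step of [1], the renaming of variables that bounds the mean of the gap $X$, can prove the whole theorem. It suffices to carry a weight through the renaming. The weight $X$ gives the polynomial bound and the weight $e^{tX}$ gives the exponential one.

Two earlier arguments are close to ours. Testing an exchangeability identity against these two weights, and integrating the resulting differential inequality, is Chatterjee's version of Stein's method [4]. His theorem requires an antisymmetric function whose conditional mean is exactly the variable under study. Our observation is that the cost itself provides one up to an error $\beta$, which is the shift that the stability bound allows. A weighted renaming also appears in [5], where a differentially private rule selects one of many independent training sets. The weight $e^{tX}$ does the work of that selection on a single training set.

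Section 2 fixes the notation and Section 3 contains the entire proof. Section 4, which the proof does not use, improves a constant, gives an application and compares the arguments.

## 2 Notations and Definitions

Let $S=(z_1,\dots,z_m)$ consist of $m$ independent examples with law $D$ on a space $\mathcal Z$. A deterministic algorithm $A$ maps $S$ to a hypothesis $f_S$, whose cost on an example $z$ is $c(f_S,z)$. All functions are taken to be measurable. The risk, the empirical error and the gap are

$$R(f_S)=\mathbf E_{z\sim D}[c(f_S,z)],\qquad R_m(f_S)=\frac1m\sum_{i=1}^m c(f_S,z_i),\qquad X=X(S)=R(f_S)-R_m(f_S).$$

We use stability under replacement of an example, as in condition (3) of [1].

**Definition 1 (Uniform stability)** *The algorithm $A$ is $\beta$-stable if, for all $S,S'\in\mathcal Z^m$ that differ in at most one position and all $z\in\mathcal Z$,*

$$|c(f_S,z)-c(f_{S'},z)|\le\beta .$$

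In [1] the algorithm is also assumed to be symmetric in the examples. We will not need this.

## 3 Main result

**Theorem 2** *Suppose that $A$ is $\beta$-stable and that $0\le c(f_S,z)\le M$ for all $S$ and $z$, where $M>0$. Then for every $m\ge1$ and $\epsilon>0$,*

$$\mathbf P\big[|R_m(f_S)-R(f_S)|>\epsilon\big]\le\frac{3Mm\beta+M^2}{m\epsilon^2}\tag{1}$$

*and*

$$\mathbf P\big[|R_m(f_S)-R(f_S)|>\epsilon+\beta\big]\le2\exp\left(-\frac{m\epsilon^2}{2(2Mm\beta+M^2)}\right).\tag{2}$$

Theorem 2 of [1] bounds the same two probabilities by

$$\frac{64Mm\beta+8M^2}{m\epsilon^2}\quad(\text{for } m\ge 8M^2/\epsilon^2)\qquad\text{and}\qquad 2\exp\left(-\frac{m\epsilon^2}{2(m\beta+M)^2}\right).$$

The first bound follows from (1). The second follows from (2), since $2Mm\beta+M^2\le(m\beta+M)^2$.

For the proof, draw a test example $z\sim D$ and a uniform index $I\in\{1,\dots,m\}$, independently of each other and of $S$. Let $S'$ be $S$ with $z_I$ replaced by $z$, and put

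$$a=c(f_S,z),\qquad a'=c(f_{S'},z),\qquad X'=X(S'),\qquad \Delta=2\beta+M/m .$$

Then

$$|X|\le M,\qquad 0\le a'\le M,\qquad |a-a'|\le\beta,\qquad |X-X'|\le\Delta.\tag{3}$$

The first three bounds are immediate from the hypotheses. For the last, passing from $S$ to $S'$ changes the risk by at most $\beta$, the $I$-th of the $m$ training costs by at most $M$, and each other training cost by at most $\beta$.

The following identity reduces to Lemma 1 of [1] when $w=1$.

**Lemma 1** *For every bounded function $w$ on $[-M,M]$,*

$$\mathbf E[X\,w(X)]=\mathbf E[a\,w(X)-a'\,w(X')].$$

**Proof:** For fixed $S$, the average of $c(f_S,z)-c(f_S,z_I)$ over $z$ and $I$ is $X$. Hence

$$\mathbf E[X\,w(X)]=\mathbf E[a\,w(X)]-\mathbf E[c(f_S,z_I)\,w(X)].$$

Swapping $z_I$ and $z$ preserves the joint law of the examples and turns $(S,z_I)$ into $(S',z)$. So the last expectation equals $\mathbf E[a'\,w(X')]$. ◇

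**Proof of inequality (2)** For $t\ge0$ let $h(t)=\mathbf E[e^{tX}]$. Since $X$ is bounded, $h'(t)=\mathbf E[Xe^{tX}]$. By (3) we have $e^{tX'}\ge e^{-t\Delta}e^{tX}\ge(1-t\Delta)e^{tX}$. Lemma 1 with $w(x)=e^{tx}$, together with (3), therefore gives

$$h'(t)=\mathbf E\big[ae^{tX}-a'e^{tX'}\big]\le\mathbf E\big[(a-a'+a't\Delta)\,e^{tX}\big]\le(\beta+tM\Delta)\,h(t).\tag{4}$$

Dividing by $h$ and integrating from $h(0)=1$ yields $\ln h(t)\le\beta t+M\Delta t^2/2$. By Markov's inequality with $t=\epsilon/(M\Delta)$,

$$\mathbf P[X>\epsilon+\beta]\le e^{-t(\epsilon+\beta)}h(t)\le\exp\left(-\frac{\epsilon^2}{2M\Delta}\right).$$

The cost $M-c$ satisfies the same hypotheses and has gap $-X$, so the same bound holds for $-X$. Adding the two bounds gives (2). ◇

**Proof of inequality (1)** Lemma 1 with $w(x)=x$, together with (3), gives

$$\mathbf E[X^2]=\mathbf E\big[(a-a')X+a'(X-X')\big]\le\beta M+M\Delta=3M\beta+M^2/m .$$

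Markov's inequality applied to $X^2$ gives (1). ◇

## 4 Refinement and Application

### 4.1 A sharper constant

McDiarmid's inequality, applied with the difference bound $\Delta$, gives the exponent $2m\epsilon^2/(M+2m\beta)^2$. This is better than the exponent stated in [1], and better than that of (2) when $m\beta<3M/2$. A more careful estimate in (4) matches it at $\beta=0$ and improves on it for every $\beta>0$. The estimate borrows the change of measure from the usual proof of Hoeffding's lemma.

**Theorem 3** *Under the hypotheses of Theorem 2,*

$$\mathbf P\big[|R_m(f_S)-R(f_S)|>\epsilon+\beta\big]\le2\exp\left(-\frac{2m\epsilon^2}{M(M+2m\beta)}\right).$$

**Proof:** The equality in (4) and $a\le a'+\beta$ give

$$h'(t)\le\beta h(t)+\mathbf E\big[a'(e^{tX}-e^{tX'})\big].$$

Let $\mathbf E_0$ denote expectation given $I$ and $(z_j)_{j\ne I}$. Under this conditioning $X$ depends only on $z_I$, the pair $(a',X')$ depends only on $z$, and $X$ and $X'$ have the same law. Thus

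$$\mathbf E_0\big[a'(e^{tX}-e^{tX'})\big]=\big(g(0)-g(t)\big)\,\mathbf E_0[e^{tX}],\qquad\text{where}\quad g(s)=\frac{\mathbf E_0[a'e^{sX'}]}{\mathbf E_0[e^{sX'}]}.$$

The derivative $g'(s)$ is the covariance of $a'$ and $X'$ when $z$ has density proportional to $e^{sX'}$ with respect to $D$. As $z$ varies, these variables stay in intervals of lengths $M$ and $\Delta$, so their standard deviations are at most $M/2$ and $\Delta/2$. By the Cauchy–Schwarz inequality, $|g'(s)|\le M\Delta/4$. Hence $h'(t)\le(\beta+tM\Delta/4)h(t)$, and we finish as for (2), with $M\Delta/4$ in place of $M\Delta$. ◇

For $\beta=0$ this is exactly Hoeffding's inequality [7].

### 4.2 Regularization networks

A regularization network minimizes $\frac1m\sum_j(f(x_j)-y_j)^2+\lambda\|f\|_H^2$ over a reproducing kernel Hilbert space $H$. Suppose that the kernel satisfies $k(x,x)\le\kappa$ and that the squared loss of the output is always at most $M$. The algorithm is then $4M\kappa/(m\lambda)$-stable [1, Section 4.2]. By Theorem 3, with probability at least $1-\delta$,

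$$|R(f_S)-R_m(f_S)|\le\frac{4M\kappa}{m\lambda}+M\sqrt{\left(1+\frac{8\kappa}{\lambda}\right)\frac{\ln(2/\delta)}{2m}} .$$

For fixed $M$, $\kappa$ and $\delta$, this tends to zero as $m\to\infty$ provided $m\lambda\to\infty$. The exponential bound of [1] needs $m\lambda^2\to\infty$. Its authors suspected that McDiarmid's inequality caused this loss, which was later removed in [5].

### 4.3 Discussion

Section 3 shares two steps with the standard proof: the renaming of one example and the bound on $|X-X'|$. The martingale decomposition, Hoeffding's lemma and the iteration over the $m$ coordinates are replaced by the single line (4), which uses only $e^u\ge1+u$. The mean of $X$ needs no separate treatment, because it is accounted for by the term $\beta$ in that line.

The polynomial bound then takes one more line, with no leave-one-out approximation and no sum over pairs of examples. In [1] it needs its own argument, since the exponential bound there does not imply it. For instance, when $M=1$ and $\beta=m^{-1/2}$, that exponential bound exceeds $1$ for all $\epsilon\le1$, while the polynomial bound tends to zero for each fixed $\epsilon$.

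We claim no new rate. Up to constants, (2) is the tail bound of [5]. Feldman and Vondrák [6] note that this rate can also be recovered by applying the classical bound to blocks of the sample and optimizing the block size. They also report a derivation by Weinberger and Rakhlin, known to us only through that report, which bounds the moment generating function using the second moment theorem of [5]. Both routes take an earlier generalization theorem as input, whereas Section 3 starts from the definition of stability.

## 5 Conclusion and future work

Both inequalities of Bousquet and Elisseeff follow, in stronger form and without the symmetry assumption, from one swap of examples and two choices of weight. The argument does not reach the finer rate $\beta\ln(1/\delta)+M\sqrt{\ln(1/\delta)/m}$ of [9], since it bounds $X-X'$ by its worst case. It would be interesting to know whether a second swap, applied to this difference, gives a short proof of that result too.

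## References

[1] O. Bousquet and A. Elisseeff. Algorithmic stability and generalization performance. In *Advances in Neural Information Processing Systems 13*, 2001.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002. (Extended treatment of [1].)

[3] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020. arXiv:1910.07833.

[4] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007. arXiv:math/0604352.

[5] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *Advances in Neural Information Processing Systems 31*, 2018. arXiv:1812.09859.

[6] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019. arXiv:1902.10710.

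[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[9] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
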